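\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bN}{\mathsf{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\begin{document}
\title{An energy proof of convergence for the second order\\ ensemble Langevin method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu, Stuart and Wang on covariance-preconditioned second order Langevin dynamics for linear inverse problems. The theorem says that Gaussians are preserved, that the Gibbs measure attracts nearby moments at a problem-independent rate, and that all other steady states of the moment equations are unstable. When the difference between the momentum and position covariances is taken as an unknown, one quadratic energy identity decides the stability of every steady state. Preservation of Gaussians takes one line in Fourier variables. In a separate argument, a nonlinear form of the same energy shows that every initial condition with positive definite covariance is attracted to the Gibbs measure.
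\end{abstract}

\noindent\textbf{Keywords.} Second order Langevin equation; mean-field models; linear inverse problems; energy method; global convergence.

\smallskip
\noindent\textbf{AMS subject classifications.} 34D20; 34D23; 60H10; 62F15.

\section{Introduction}

\subsection{Set-Up}
Let $\pi\propto\exp(-\Phi)$ be a probability density on $\R^N$. To sample from it, Liu, Stuart and Wang \cite{LSW} attach a momentum $p$ to the position $q$ and let $z=(q,p)$ follow the mean-field equation
\begin{equation}\label{sde}
\dot q=p\,,\qquad
\dot p=-C_q(\rho)\nabla\Phi(q)-\gamma p+\sqrt{2\gamma C_q(\rho)}\,\dot W\,.
\end{equation}
Here $\gamma>0$ is the damping, $W$ is a standard Brownian motion, $\rho$ is the law of $z$, and $C_q(\rho)$ is the covariance of $q$. Their main theorem, which consists of Propositions 5.1 and 5.3 of \cite{LSW}, describes \eqref{sde} for quadratic $\Phi$. Our purpose is to prove it more simply.

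Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean or Frobenius inner product and norm, and symmetric matrices are ordered as quadratic forms. The only stability theorem we quote is Lyapunov's linearization theorem \cite[Chapter 13]{CL}, in the following form. Let $w_*$ be a steady state of a smooth autonomous ODE. If the Jacobian at $w_*$ has spectrum in $\{\re\lambda<-\mu\}$ with $\mu>0$, then all solutions starting in some open ball about $w_*$ are global and satisfy $|w(t)-w_*|=O(e^{-\mu t})$. If it has an eigenvalue with $\re\lambda>0$, then $w_*$ is unstable.

\subsection{Literature Review}
The first order analogue of \eqref{sde} is due to Garbuno-Inigo, Hoffmann, Li and Stuart \cite{GHLS}. For quadratic $\Phi$ its covariance equation can be solved explicitly, which yields global convergence \cite{GHLS,CV}. Tan and Chen treat non-Gaussian targets for the first order model, both in the mean field \cite{TCa} and for finite ensembles \cite{TCb}.

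For the second order mean-field model the only proof we know is that of \cite{LSW}; the same work forms a chapter of \cite{Wang}. It treats stable and unstable steady states separately, in each case by finding a cubic characteristic polynomial and locating its roots. It obtains preservation of Gaussians by differentiating the density and matching the six resulting terms. Its convergence statement is local, and is still reported as such in \cite{TCb}.

From \cite{LSW} we keep the moment equations, their normalization, and the idea of perturbing a degenerate covariance within its kernel; whatever we use is proved below. Reading stability from the signature of a dissipated energy is the classical Kelvin--Tait--Chetaev principle; see \cite{BKMR}. That the Fokker--Planck equation is linear once the covariance is known is exploited in \cite{GHLS,CV}, and the Fourier treatment of such linear equations is textbook material \cite{Risken}. The global argument uses a Bregman divergence \cite{Bregman} and reasoning in the style of LaSalle \cite{LaSalle}.

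\subsection{Our Contributions}
\begin{enumerate}
\item We find coordinates in which a single identity, \eqref{energy}, gives both the stability of the Gibbs measure and the instability of all other steady states. The cubic polynomials are not needed.
\item We reduce preservation of Gaussians to the identity \eqref{fourier}, which involves no determinant or inverse of the covariance. Together with the first item, this proves the whole theorem of \cite{LSW}.
\item Going beyond that theorem, we show that the basin of attraction contains all means and all positive definite covariances. To our knowledge this is new. It is not used in the first two items.
\end{enumerate}

Section \ref{s2} fixes notation for the inverse problem, Section \ref{s3} states the results, and Section \ref{s4} concludes. The proofs are collected in the appendix, Section \ref{s5}.

\section{Inverse Problem}\label{s2}
Suppose that $y=Aq+e$, with independent $q\sim\bN(0,\Gamma_0)$ and $e\sim\bN(0,\Gamma)$, where $\Gamma_0,\Gamma>0$. The posterior on $q$ is $\pi=\bN(Bc,B)$, and $\nabla\Phi(q)=B^{-1}q-c$, with
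\[
B=(A^\top\Gamma^{-1}A+\Gamma_0^{-1})^{-1}\,,\qquad c=A^\top\Gamma^{-1}y\,.
\]
In what follows $B$ may be any symmetric positive definite matrix and $c$ any vector. We put $z_*=(Bc,0)$. The Gibbs measure is $\bN\bigl(z_*,\diag(B,B)\bigr)$, whose $q$-marginal is $\pi$. We call its mean and covariance the \emph{Gibbs state}.

\section{Mean Field Model For Linear Inverse Problems}\label{s3}
For a vector $m=(m_q,m_p)\in\R^{2N}$ and a symmetric $2N\times2N$ matrix $C$, write
\[
C=\begin{pmatrix}C_q&C_{q,p}\\ C_{q,p}^\top&C_p\end{pmatrix},\qquad
M=\begin{pmatrix}0&I\\-C_qB^{-1}&-\gamma I\end{pmatrix},\qquad
Q=\begin{pmatrix}0&0\\0&2\gamma C_q\end{pmatrix}.
\]
The five moment equations of \cite{LSW} are the blocks of
\begin{equation}\label{ode}
\dot m=M(m-z_*)\,,\qquad \dot C=MC+CM^\top+Q\,.
\end{equation}
To compare different inverse problems, let $T=\diag(B^{-1/2},B^{-1/2})$ and define the \emph{normalized moments}
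\[
x=\begin{pmatrix}x_1\\x_2\end{pmatrix}=T(m-z_*)\,,\qquad
\Sigma=\begin{pmatrix}X&Z\\Z^\top&Y\end{pmatrix}=TCT\,.
\]
The Gibbs state becomes $(x,\Sigma)=(0,I)$. The first half of the theorem is proved in Subsection \ref{p1}.

\begin{proposition}[{\cite[Proposition 5.1]{LSW}}]\label{moments}
In the setting of Section \ref{s2}:
\begin{enumerate}[(i)]
\item The mean and covariance of a solution of \eqref{sde} with locally bounded second moments obey \eqref{ode}.
\item The steady states of \eqref{ode} are exactly
\[
m_q=B(c+n)\,,\quad m_p=0\,,\quad C_{q,p}=0\,,\quad C_q=C_p=B^{1/2}PB^{1/2}\,,
\]
with $P$ an orthogonal projection and $C_qn=0$. Only the Gibbs state, $P=I$, has nondegenerate covariance.
\item The Gibbs state is hyperbolic and linearly stable. Every other steady state is linearly unstable, and hence unstable.
\item The basin of attraction of the Gibbs state is an open set containing that state. The normalized moments obey an ODE in which $B$ and $c$ do not appear, and from each point of the basin
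\[
|x(t)|+|\Sigma(t)-I|\le Ke^{-\mu t}\,,\qquad t\ge0\,.
\]
Here $\mu>0$ depends only on $\gamma$, and $K$ only on $\gamma$, $x(0)$ and $\Sigma(0)$.
\end{enumerate}
\end{proposition}

The second half concerns the Fokker--Planck equation of \eqref{sde},
\begin{equation}\label{fp}
\partial_t\rho=\nabla\cdot\left(
\begin{pmatrix}-p\\C_q(\rho)(B^{-1}q-c)+\gamma p\end{pmatrix}\rho
+\begin{pmatrix}0&-C_q(\rho)\\C_q(\rho)&\gamma C_q(\rho)\end{pmatrix}\nabla\rho\right),
\end{equation}
and is proved in Subsection \ref{p2}.

\begin{proposition}[{\cite[Proposition 5.3]{LSW}}]\label{gauss}
Let $(m,C)$ solve \eqref{ode} with $C(0)>0$. Then $C(t)>0$ at all later times for which the solution exists, and the density $\rho(t,\cdot)$ of $\bN(m(t),C(t))$ solves \eqref{fp}.
\end{proposition}

These two propositions leave the size of the basin open. We determine it in Subsection \ref{p3}.

\begin{proposition}\label{global}
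For every $\gamma>0$, every solution of \eqref{ode} with $C(0)>0$ exists for all $t\ge0$ and converges to the Gibbs state.
\end{proposition}

\begin{remark}
Thus the estimate of Proposition \ref{moments}(iv) holds for every nondegenerate Gaussian initial condition. The constant $K$ must depend on $\Sigma(0)$, since a solution starting close to a degenerate steady state stays near it for a long time.
\end{remark}

\section{Conclusions}\label{s4}
The normalized position covariance $X$ behaves like a damped particle in the potential $\tr(X^3/3-X^2/2)$. The critical points of this potential are the orthogonal projections, and only the identity is a local minimum. This accounts for both the list of steady states in \cite{LSW} and their stability. Our arguments rely on closed moment equations, so they make no claim about nonlinear forward maps or finite ensembles.

\section{Appendix}\label{s5}
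Subsections \ref{p1} and \ref{p2} form the complete proof of the theorem of \cite{LSW}. Subsection \ref{p3} proves the extension.

\subsection{Proof of Proposition \ref{moments}}\label{p1}
\begin{proof}
(i) Equation \eqref{sde} has drift $M(z-z_*)$ and noise covariance $Q\,\mathrm dt$, with $M$ and $Q$ deterministic. Taking the expectation of the equation, and of It\^o's formula for $(z-m)(z-m)^\top$, gives \eqref{ode}.

(ii) Since $TMT^{-1}=\bigl(\begin{smallmatrix}0&I\\-X&-\gamma I\end{smallmatrix}\bigr)$ and $TQT=\diag(0,2\gamma X)$, the pair $(x,\Sigma)$ solves \eqref{ode} with $B=I$ and $c=0$. Replace the unknown $Y$ by
\[
D=Y-X\,.
\]
Then $\dot x_1=x_2$, $\dot x_2=-Xx_1-\gamma x_2$, and
\begin{equation}\label{xzd}
\begin{aligned}
\dot X&=Z+Z^\top\,,\\
\dot Z&=-\gamma Z+D+X-X^2\,,\\
\dot D&=-2\gamma D-(I+X)Z-Z^\top(I+X)\,.
\end{aligned}
\end{equation}
At a steady state $Z$ is skew by the first equation and symmetric by the second, so $Z=0$. The remaining conditions are $D=0$, $X^2=X$, $x_2=0$ and $Xx_1=0$. This is (ii), with $P=X$ and $n=B^{-1/2}x_1$.

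(iii) The mean does not enter \eqref{xzd}, so the Jacobian is block triangular. At the Gibbs state its mean block is the damped oscillator $\ddot x_1+\gamma\dot x_1+x_1=0$, whose eigenvalues have negative real part. It therefore suffices to study the linearization of \eqref{xzd} at $(X,Z,D)=(P,0,0)$.

Put $\sigma=1$ if $P=I$, and $\sigma=0$ otherwise. Let $\mathcal S$ be the space of perturbations $(\xi,\zeta,\eta)$, with $\xi$ and $\eta$ symmetric, in which each component $h$ satisfies $Ph=hP=\sigma h$. If $\sigma=1$, then $\mathcal S$ contains every perturbation. If $\sigma=0$, it contains $(I-P,0,0)\ne0$. On $\mathcal S$ the linearization reads
\begin{equation}\label{lin}
\dot\xi=\zeta+\zeta^\top,\qquad
\dot\zeta=-\gamma\zeta+\eta-(2\sigma-1)\xi\,,\qquad
\dot\eta=-2\gamma\eta-(1+\sigma)(\zeta+\zeta^\top)\,,
\end{equation}
and in particular leaves $\mathcal S$ invariant. The key identity is
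\begin{equation}\label{energy}
\dot E=-4\gamma\Bigl(|\zeta|^2+\frac{|\eta|^2}{1+\sigma}\Bigr),
\qquad\text{where}\quad
E=(2\sigma-1)|\xi|^2+2|\zeta|^2+\frac{|\eta|^2}{1+\sigma}\,.
\end{equation}
It holds because each of the cross terms $4(2\sigma-1)\langle\xi,\zeta\rangle$ and $4\langle\eta,\zeta\rangle$ occurs once with each sign. By adding real and imaginary parts, it also holds for complex solutions.

Let $w=(\xi,\zeta,\eta)$ be an eigenvector of \eqref{lin} with eigenvalue $\lambda$. Then $(\zeta,\eta)\ne0$, since otherwise the middle equation would give $\xi=0$. Applying \eqref{energy} to $e^{\lambda t}w$ shows that
\[
(\re\lambda)\,E(w)<0\,.
\]
If $\sigma=1$, then $E$ is positive definite, so every eigenvalue has $\re\lambda<0$. If $\sigma=0$, the solution starting from $(I-P,0,0)$ has $E\le-|I-P|^2$ for all $t\ge0$, and cannot tend to zero. Some eigenvalue then has $\re\lambda\ge0$, and the last display excludes $\re\lambda=0$.

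(iv) For $P=I$ the system \eqref{lin} couples only the entries in positions $(i,j)$ and $(j,i)$, and the mean block acts coordinatewise. Hence the spectrum of the Jacobian lies in $\{\re\lambda<-\mu\}$ for some $\mu>0$ depending only on $\gamma$. The linearization theorem gives an open ball about $(x,\Sigma)=(0,I)$ from which solutions converge like $O(e^{-\mu t})$. The basin consists of the initial data whose solutions enter this ball. It is therefore open, by continuous dependence, and the estimate holds at each of its points. The constants are free of $B$ and $c$ because the normalized system is.
\end{proof}

\subsection{Proof of Proposition \ref{gauss}}\label{p2}
\begin{proof}
Let $\dot\Psi=M\Psi$ with $\Psi(0)=I$. If a symmetric matrix $G$ solves $\dot G=MG+GM^\top+\Theta$, then $\Psi^{-1}G\Psi^{-\top}$ has derivative $\Psi^{-1}\Theta\Psi^{-\top}$. Hence
\begin{equation}\label{pos}
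G(0)>0\ \text{ and }\ \Theta\ge0\text{ on }[0,t]\quad\Longrightarrow\quad G(t)>0\,.
\end{equation}
Since $Q\ge0$ as long as $C\ge0$, there can be no first time at which $C$ is singular.

The density $\rho$ has covariance $C$, and the skew part of the matrix in \eqref{fp} contributes nothing because it is constant in $z$. So we must show that
\[
\partial_t\rho=-\nabla\cdot\bigl(M(z-z_*)\rho\bigr)+\tfrac12\nabla\cdot(Q\nabla\rho)\,.
\]
As $\rho$ and $\partial_t\rho$ are Schwartz functions of $z$, this is equivalent to
$\partial_t\varphi=k^\top M\nabla_k\varphi-\tfrac12(k^\top Qk)\varphi$ for the Fourier transform
\[
\varphi(t,k)=\int e^{ik^\top(z-z_*)}\rho\,\mathrm dz=\exp\bigl(ik^\top(m-z_*)-\tfrac12k^\top Ck\bigr)\,.
\]
After division by $\varphi$ the required equation is
\begin{equation}\label{fourier}
ik^\top\dot m-\tfrac12k^\top\dot Ck=ik^\top M(m-z_*)-k^\top MCk-\tfrac12k^\top Qk\,,
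\end{equation}
which is \eqref{ode} tested against $k$.
\end{proof}

\subsection{Proof of Proposition \ref{global}}\label{p3}
\begin{proof}
By normalization we may take $B=I$ and $c=0$, so that $C=\Sigma$. Proposition \ref{gauss} gives $X,Y>0$ while the solution exists.

\medskip\noindent
\emph{Step 1: the covariance approaches the set of steady states.}
For symmetric matrices $R$ and $F$ let
\[
\beta(R,F)=\tr\bigl(\tfrac23R^3-R^2F+\tfrac13F^3\bigr)=\tfrac13\tr\bigl((R-F)^2(2R+F)\bigr)\,,
\]
the Bregman divergence of $F\mapsto\frac13\tr F^3$. Along differentiable curves the first expression gives
\begin{equation}\label{dbeta}
\ddt\beta(R,F)=\Bigl\langle R-F,\ddt R^2\Bigr\rangle-\langle R^2-F^2,\dot F\rangle\,.
\end{equation}
Now take
\[
U=Z+Z^\top,\quad \Omega=Z-Z^\top,\quad F=I+X\,,\quad R=(I+X^2+2Y)^{1/2},\quad \Delta=R-F\,.
\]
Then $R,F\ge I$, the matrix $R$ is differentiable in $t$, and $2D=R^2-F^2=R\Delta+\Delta F$. In particular
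$\langle\Delta,D\rangle=\frac12\tr\bigl(\Delta^2(R+F)\bigr)\ge|\Delta|^2$. From \eqref{xzd},
\[
\dot\Omega=-\gamma\Omega\,,\qquad
\dot U=-\gamma U+2D+2(X-X^2)\,,\qquad
\ddt R^2=-4\gamma D+\Omega X-X\Omega\,.
\]
The nonlinear counterpart of $E$ is
\[
V=\beta(X,I)+\tfrac12|U|^2+\beta(R,F)\ \ge\ \tfrac13|X-I|^2+\tfrac12|U|^2+|\Delta|^2\,,
\]
where the bound comes from the second expression for $\beta$. By \eqref{dbeta},
\begin{align*}
\dot V&=2\langle X^2-X,U\rangle+\langle U,\dot U\rangle
+\langle\Delta,-4\gamma D+\Omega X-X\Omega\rangle-2\langle D,U\rangle\\
&=-\gamma|U|^2-4\gamma\langle\Delta,D\rangle+\bigl\langle\Delta,\Omega(X-I)-(X-I)\Omega\bigr\rangle\,.
\end{align*}
The last term is at most $2|\Omega||\Delta||X-I|\le3|\Omega|V$. Therefore
\[
\dot V+\gamma|U|^2+4\gamma|\Delta|^2\le3|\Omega(0)|e^{-\gamma t}\,V\,.
\]
Gr\"onwall's inequality gives $V\le V(0)e^{3|\Omega(0)|/\gamma}$. Thus $X$, $Z=\frac12(U+\Omega)$ and $D=\frac12(R\Delta+\Delta F)$ are bounded, and they exist for all time. So does the mean, which solves a linear equation. Integrating the inequality shows that $U$ and $\Delta$ lie in $L^2(0,\infty)$, and hence so do $Z$ and $D$.

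Take any limit point of $(X,Z,D)$, along times $t_j\to\infty$. For small $\tau>0$, the pieces of trajectory over $[t_j,t_j+\tau]$ converge uniformly to the solution of \eqref{xzd} issuing from that point. The $L^2$ norms of $Z$ and $D$ on these pieces tend to zero. The limiting solution therefore has $Z\equiv D\equiv0$, and then $X^2=X$ by \eqref{xzd}. So every limit point of $C(t)$ is $\diag(P,P)$ for some orthogonal projection $P$.

\medskip\noindent
\emph{Step 2: the covariance does not collapse.}
Consider the constant matrix
\[
H=\begin{pmatrix}0&\gamma I\\\gamma I&-\gamma^2I\end{pmatrix},
\qquad\text{for which}\qquad
MH+HM^\top+Q=2\gamma\begin{pmatrix}I&-\gamma I\\-\gamma I&\gamma^2I\end{pmatrix}=:Q_0\ge0\,,
\]
whatever the value of $X$. Choose $\varepsilon\in(0,1]$ with $C(0)>\varepsilon H$. Then $G=C-\varepsilon H$ solves
\[
\dot G=MG+GM^\top+(1-\varepsilon)Q+\varepsilon Q_0\,,
\]
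so \eqref{pos} gives $C(t)>\varepsilon H$ for all $t\ge0$. Every limit point thus satisfies $\diag(P,P)\ge\varepsilon H$. Testing this against $(\gamma v,v)$, where $Pv=0$, gives $0\ge\varepsilon\gamma^2|v|^2$. Hence $P=I$, and since $C(t)$ is bounded, $C(t)\to I$.

\medskip\noindent
\emph{Step 3: the mean.}
For every $\theta>0$ the pair $(\theta m,C)$ also solves \eqref{ode}. Take $t_0$ large and then $\theta$ small, so that $(\theta m(t_0),C(t_0))$ lies in the open basin of Proposition \ref{moments}(iv). Then $\theta m(t)\to0$, and so $m(t)\to0$.
\end{proof}

\end{document}
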